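# Sharp Suboptimality Bounds for Balanced Truncation in Low-Rank Hankel Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation of the Hankel operator of a stable linear system by a Hankel operator of rank $r$ in the Frobenius norm is considered. Grussler, Rantzer and Giselsson solved a finite-horizon instance by convex relaxation and obtained errors 9–16% below those of balanced truncation. We determine how large such a gain can be. For systems of order $n$, balanced truncation is within a factor $\sqrt{1+8r(n-r)}$ of the optimum. For single-input state-space symmetric systems, it is within a factor $\sqrt{1+\kappa}$ for all $n$ and $r$, where $\kappa$ measures the spread of the poles. Both constants are best possible, and both are approached by systems for which the convex relaxation is exact. The second bound rests on a sharp strengthening of Schmidt's lower bound for positive semi-definite Hankel operators. The same argument shows that balanced truncation of a relaxation system is within a factor $\sqrt\kappa$ of the $H_2$ optimum.

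## I. Introduction

The order of a linear system equals the rank of its Hankel operator, so model order reduction is a structured low-rank approximation problem. In the operator norm, it is solved by the Adamyan–Arov–Krein theorem [3], [4]. In the Frobenius norm, also called the Hilbert–Schmidt–Hankel norm [5], no comparable solution is known (see [6] for rank one). One may use a convex relaxation [1], [7], [8], which can certify optimality. The common and much cheaper alternative is balanced truncation [2].

Grussler, Rantzer and Giselsson [1] compared the two on a state-space symmetric system of order ten. Their $r\ast$ relaxation had no duality gap, so the experiment measured the distance of balanced truncation from the true optimum, whose error was 9–16% smaller. This raises the question of how much an exact solution can gain in general, and which properties of the system limit the gain.

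The existing theory compares balanced truncation with the Hankel singular values. Its $H_\infty$ error is at most twice the sum of the discarded ones [3], [10], [11]. Equality holds for continuous-time symmetric systems [12] and for a larger class found in [13]. These results do not say how well a competing model can do. Schmidt's unstructured lower bound cannot give a comparison that is uniform in $r$, because the optimum itself may exceed it by a factor of order $\sqrt r$. Lower bounds for $H_2$ approximation are studied in [16], [17]. For Markov functions, it is classical to test the error against the squared Blaschke product of the competitor's poles [14], [15], and we borrow this device.

In this work, we find the exact worst-case gain, both in terms of the orders $(n,r)$ and, for symmetric systems, in terms of the spread of the poles. The upper bound in terms of $(n,r)$ follows quickly from the classical error bound, and the contribution there is its sharpness. For symmetric systems, we prove a lower bound for all competitors and an upper bound for balanced truncation that differ in a single coefficient. We are not aware of earlier sharp comparisons of this kind.

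Section II fixes notation and states the problem. The bounds are presented in Section III, and systems that approach them are constructed in Section IV. Section V treats the $H_2$ norm, continuous time and the example of [1]. Section VI concludes, and the longer proofs are collected in the Appendix.

## II. Background

### A. Notations

We identify $\ell^2$ with the Hardy space $H^2$ of the unit disc, and operators with their matrices. The transpose, without conjugation, is $X^{\mathsf T}$. The operator and Frobenius norms are $\|X\|$ and $\|X\|_F$, and $dm$ is normalized arc length on the unit circle.

For $g=\sum_{k\ge0}h_kz^k$, let $H_g:=(h_{i+j+1})_{i,j\ge0}$, so that $\|H_g\|_F^2=\sum_k k|h_k|^2$. The real Hankel operators of finite Frobenius norm form the space $\mathcal H$. If $H_g\in\mathcal H$ with $g$ real, $u\in H^\infty$ and $v\in H^2$, then
$$v^{\mathsf T}H_gu=\int \bar g\,z\,uv\,dm,\qquad\text{and hence}\qquad \|H_gu\|^2\le\int|g|^2|u|^2\,dm. \tag{1}$$
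Let $T_\theta$ denote multiplication by $\theta\in H^\infty$. For every bounded Hankel operator $H$, the product $HT_\theta$ is Hankel and
$$HT_\theta=T_\theta^{\mathsf T}H. \tag{2}$$

For $|a|<1$, put
$$\varphi_a(z):=\frac{z-a}{1-\bar az},\qquad k_a(z):=\frac{\sqrt{1-|a|^2}}{1-\bar az}.$$
Then $T_{\varphi_a}$ is an isometry, and the unit vector $k_a$ spans the orthogonal complement of its range. On the circle, $|k_a|^2$ is the Poisson kernel at $a$. For a Blaschke product $\theta=\varphi_{a_1}\cdots\varphi_{a_d}$ and $\|H_f\|_F<\infty$, Carleson's formula [18] states that
$$\|H_{\theta f}\|_F^2=\|H_f\|_F^2+\sum_{j=1}^d\int|k_{a_j}|^2|f|^2\,dm. \tag{3}$$

### B. Problem

Consider a real, minimal, asymptotically stable system of order $n$,
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t. \tag{4}$$
It has one input and one output unless stated otherwise. The eigenvalues of $A$ are called its poles. We write its transfer function in the delay variable, $g(z)=zC(I-zA)^{-1}B$, and set $N:=H_g$.

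Let $\sigma_1\ge\dots\ge\sigma_n>0$ be the singular values of $N$. Throughout, $1\le r<n$ and $\sigma_r>\sigma_{r+1}$. The optimal error is
$$e^\star:=\min\{\|N-M\|_F:\ M\in\mathcal H,\ \operatorname{rank}(M)\le r\}. \tag{5}$$
The minimum is attained, because entrywise limits preserve the constraints and do not increase the norm. By Kronecker's theorem [4], the feasible $M$ correspond to the stable systems of order at most $r$. Each satisfies $MT_\theta=0$ for some Blaschke product $\theta$ with $r$ factors.

Dropping the Hankel constraint gives Schmidt's bound
$$(e^\star)^2\ge S_2,\qquad\text{where}\quad S_1:=\sum_{i>r}\sigma_i,\quad S_2:=\sum_{i>r}\sigma_i^2. \tag{6}$$

The system is called *symmetric* if it has a realization with $A=A^{\mathsf T}$ and $C=B^{\mathsf T}$. It is a *relaxation system* if, in addition, its poles are nonnegative (cf. [19]). Diagonalizing $A$ shows that a symmetric system has
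$$N=N_\tau:=\int k_xk_x^{\mathsf T}\,d\tau(x),\qquad N_\tau T_\theta=N_{\theta\tau}, \tag{7}$$
where $\tau$ is a positive measure on the poles. If $\alpha$ and $\beta$ are the smallest and largest pole, we define
$$\rho:=\max\{|\alpha|,|\beta|\},\qquad \delta:=\varphi_\alpha(\beta),\qquad \kappa:=\frac{1+\delta}{1-\delta}=\frac{(1+\beta)(1-\alpha)}{(1-\beta)(1+\alpha)}. \tag{8}$$
After the bilinear transformation to continuous time, $\kappa$ is the ratio of the fastest to the slowest pole.

The $r\ast$ approach of [1] replaces (5) by
$$\min_{M\in\mathcal H}\ \tfrac12\|M\|_{r\ast}^2-\langle N,M\rangle, \tag{9}$$
where $\|\cdot\|_{r\ast}$ is dual to $\|Y\|_r:=(\sum_{i\le r}\sigma_i^2(Y))^{1/2}$. A minimizer of rank at most $r$ solves (5).

**Problem 1.** Let $\hat N$ be the Hankel operator of the balanced truncation of order $r$, and let $e_{\rm BT}:=\|N-\hat N\|_F$. Determine how large $\gamma:=e_{\rm BT}/e^\star$ can be.

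### C. Balanced Truncation

A realization is balanced if both Gramians equal $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Keeping its first $r$ states gives the reduced transfer function $\hat g$.

**Proposition 1** ([9]–[11])**.** *For any number of inputs and outputs, the reduced system is asymptotically stable, and $\|N-\hat N\|\le\|g-\hat g\|_{H_\infty}\le2S_1$.*

The two Gramians of a symmetric realization coincide, so it is balanced by an orthogonal change of coordinates. Truncation then compresses $A$ to the dominant eigenspace of the Gramian. In particular, the reduced system is symmetric with poles in $[\alpha,\beta]$.

## III. Suboptimality of Balanced Truncation

Our upper bounds start from a splitting of the error $E:=N-\hat N$.

**Lemma 1.** *Let $P$ be the orthogonal projection onto $(\ker\hat N)^\perp$, and let $Q$ be the one onto the first $r$ left singular vectors of $N$. Then*
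$$e_{\rm BT}^2\le S_2+\|EP\|_F^2+\|QE\|_F^2. \tag{10}$$

*Proof.* Since $E(I-P)=N(I-P)$,
$$\|E\|_F^2=\|EP\|_F^2+\|QE(I-P)\|_F^2+\|(I-Q)N(I-P)\|_F^2 .$$
Dropping the factors $I-P$ gives the claim. ∎

**Theorem 1.** *For any number of inputs and outputs,*
$$\gamma^2\le1+8r(n-r). \tag{11}$$

*Proof.* Lemma 1 and Proposition 1 give $e_{\rm BT}^2\le S_2+8rS_1^2$. Now use $S_1^2\le(n-r)S_2$ and (6). ∎

To remove the dependence on $r$ and $n$, we need to quantify the cost of the Hankel constraint. This is our central result.

**Theorem 2.** *Let (4) be symmetric. Then every $M\in\mathcal H$ with $\operatorname{rank}(M)\le r$ satisfies*
$$\|N-M\|_F^2\ \ge\ S_2+2r(1+\delta)(1-\delta)\,S_1^2. \tag{12}$$

The proof is given in Appendix A. Note that $M$ need not be semi-definite, and its poles may lie anywhere in the unit disc. Balanced truncation obeys an upper bound of the same form, which is proved in Appendix B.

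**Theorem 3.** *Let (4) be symmetric. Then*
$$e_{\rm BT}^2\ \le\ S_2+2r(1+\delta)(1+\rho)\,S_1^2. \tag{13}$$

**Corollary 1.** *Every symmetric system satisfies*
$$\gamma^2\le\frac{1+2r(n-r)(1+\delta)(1+\rho)}{1+2r(n-r)(1-\delta^2)}<\frac{1+\rho}{1-\delta}<1+\kappa. \tag{14}$$

*Proof.* The quotient of the right-hand sides of (13) and (12) increases with $S_1^2/S_2$, which is at most $n-r$. Finally, $1+\kappa=2/(1-\delta)$. ∎

## IV. Worst-Case Systems

We now show that these constants cannot be improved. The worst case consists of $r$ strong, slow modes and $\ell:=n-r$ weak, fast modes. Choose
$$0\le x_1<\dots<x_\ell<p_1<\dots<p_r=\beta<1,$$
and put
$$\theta:=\prod_{i=1}^r\varphi_{p_i},\qquad f(z):=\sum_{j=1}^{\ell}\frac{(1-x_j^2)z}{1-x_jz}=\sum_{j=1}^{\ell}\big(\varphi_{x_j}(z)+x_j\big).$$
For small $\varepsilon>0$, consider the relaxation system
$$g_\varepsilon(z):=\sum_{i=1}^r\frac{z}{1-p_iz}+\varepsilon\sum_{j=1}^{\ell}\frac{1-x_j^2}{\theta(x_j)^2}\,\frac{z}{1-x_jz}. \tag{15}$$

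**Proposition 2.** *For (15) and every $c\in\mathbb R$,*
$$\lim_{\varepsilon\to0}\frac{e_{\rm BT}}{\varepsilon}=\|H_{\theta^2f}\|_F,\qquad \limsup_{\varepsilon\to0}\frac{e^\star}{\varepsilon}\le\|H_{\theta^2(f-c)}\|_F. \tag{16}$$
*If $\ell=1$, then also $\sigma_{r+1}/\varepsilon\to1$.*

The proof is given in Appendix C. At low frequencies, the fast modes act as a feedthrough term, which a Hankel operator ignores. Balanced truncation multiplies this term by the all-pass function $\theta^2$ of degree $2r$, whereas a competitor is free to subtract it first.

**Theorem 4.**

1. *For all $1\le r<n$, the supremum of $\gamma^2$ over relaxation systems of order $n$ is $1+8r(n-r)$.*
2. *For all $r\ge1$ and $\delta\in(0,1)$, the supremum of $\gamma^2$ over relaxation systems of order $r+1$ with this $\delta$ is*
$$\frac{1+4r(1+\delta)}{1+2r(1-\delta^2)}.$$
*Consequently, for given $\kappa>1$, the supremum over all $n$ and $r$ is $1+\kappa$.*
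3. *For all $r\ge1$ and $0\le\alpha<\beta<1$, the coefficient of $S_1^2$ in (12) cannot be increased.*

*Proof.* The upper bounds are (11) and (14). For the lower bounds, take $c=f(\beta)$ in (16), apply (3), and let all $p_i\to\beta$. Put
$$V:=\int|k_\beta|^2|f-f(\beta)|^2\,dm.$$
The Poisson formula gives $\int|k_\beta|^2|f|^2dm=V+f(\beta)^2$. Hence $\gamma^2$ can be made to exceed any number below
$$1+\frac{2r\,f(\beta)^2}{\|H_f\|_F^2+2rV}. \tag{17}$$

1) Let $\beta\to1$ with the $x_j$ fixed. Then $V\to0$ and $f(\beta)\to\sum_j(1+x_j)$. Next take $x_j=1-t^j$ and let $t\to0$. The last sum tends to $2\ell$, while
$$\|H_f\|_F^2=\sum_{i,j}\frac{(1-x_i^2)(1-x_j^2)}{(1-x_ix_j)^2}\to\ell .$$
Thus (17) tends to $1+8r\ell$.

2) Let $\ell=1$ and $x_1=\alpha$, so that $f=\varphi_\alpha+\alpha$. Then $\|H_f\|_F=1$, $f(\beta)=\alpha+\delta$ and $V=1-\delta^2$. Therefore (17) equals
$$1+\frac{2r(\alpha+\delta)^2}{1+2r(1-\delta^2)}. \tag{18}$$
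Letting $\alpha\to1$ with $\delta$ fixed gives the stated value. This value tends to $2/(1-\delta)=1+\kappa$ as $r\to\infty$.

3) For $\ell=1$ we have $S_1^2=S_2=\sigma_{r+1}^2$. By (16) and the computation in 2), the ratio $(e^\star/\sigma_{r+1})^2$ can be made smaller than any number above $1+2r(1-\delta^2)$. ∎

The $r\ast$ approach realizes these gains. The following statement is of the same kind as the low-noise exactness result of [8] for a different relaxation. It is proved in Appendix D.

**Proposition 3.** *For (15) with $\varepsilon$ sufficiently small, (9) has a unique solution, and it solves (5).*

Without symmetry, the poles alone do not bound $\gamma$. To see this, note that balanced truncation has the realization
$$(U^{\mathsf T}T_z^{\mathsf T}U,\ U^{\mathsf T}Nk_0,\ k_0^{\mathsf T}U),$$
where $U$ contains the first $r$ left singular vectors of $N$. Since $\sigma_r>\sigma_{r+1}$, it follows that $e_{\rm BT}$ is continuous in $N$. So is the distance $e^\star$. Replacing (15) by a long Taylor polynomial therefore changes $\gamma$ arbitrarily little. Hence $\gamma$ is unbounded on systems with all poles at the origin, even for $r=1$.

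## V. Model Order Reduction

The proofs of Theorems 2 and 3 also compare balanced truncation with $H_2$-optimal reduction.

**Corollary 2.** *Let (4) be a relaxation system, and let $\tilde g$ be any stable system of order at most $r$. Then*
$$\|g-\tilde g\|_{H_2}\ge\sqrt{1-\beta^2}\,S_1\qquad\text{and}\qquad\|g-\hat g\|_{H_2}\le\sqrt\kappa\,\|g-\tilde g\|_{H_2}.$$

The proof is given in Appendix E. In continuous time, our bounds depend on the poles only through $\kappa$.

**Corollary 3.** *Let $\dot x=Ax+Bu$, $y=B^{\mathsf T}x$ be a minimal single-input system with $A=A^{\mathsf T}\prec0$, and let $\kappa$ be the condition number of $A$. With the continuous-time Hankel operator and balanced truncation,*
$$S_2+\frac{8r\kappa}{(1+\kappa)^2}S_1^2\ \le\ (e^\star)^2\ \le\ e_{\rm BT}^2\ \le\ S_2+\frac{8r\kappa}{1+\kappa}S_1^2 .$$

*Proof.* For any stable $(A,B,C)$, the Gramians of $(I+hA,\sqrt hB,\sqrt hC)$ converge to the continuous-time Gramians as $h\to0$. Hence the singular values and the dominant eigenspace converge. So do the squared errors, which are traces of products of the Gramians of the error systems. Moreover, $\rho\to1$ and $\delta\to(\kappa-1)/(\kappa+1)$. Now pass to the limit in (13), and in (12) for each fixed competitor. ∎

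The example in [1] is a relaxation system with poles $0,0.1,\dots,0.9$. Consider all relaxation systems with poles in $[0,\rho]$, of all orders, and all $r$. By (14), and by (18) with $\alpha=0$,
$$\frac1{\sqrt{1-\rho^2}}\ \le\ \sup\gamma\ \le\ \frac{1+\rho}{\sqrt{1-\rho^2}}.$$
For $\rho=0.9$, the supremum lies between $2.29$ and $4.36$, whereas the gains reported in [1] correspond to ratios of about $1.1$ to $1.2$.

Those experiments use a $71\times71$ section of $N$. For any fixed system, the ratio for $L\times L$ sections tends to $\gamma$ as $L\to\infty$. Indeed, the optimal finite errors are at most $e^\star$, and a subsequence of finite minimizers converges entrywise to a feasible point of (5). By Fatou's lemma, the optimal finite errors tend to $e^\star$. The finite errors of balanced truncation increase to $e_{\rm BT}$.

## VI. Conclusion

We have determined how much the Frobenius-optimal Hankel approximation can gain over balanced truncation. The worst-case factor is $\sqrt{1+8r(n-r)}$ for given orders, and $\sqrt{1+\kappa}$ for symmetric systems with a given pole spread. For symmetric systems, a large gain therefore requires widely separated time scales.

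For poles in a prescribed interval $[0,\rho]$, the worst case is determined only up to the factor $1+\rho$. Our bounds reach finite horizons only in the limit. We also do not know whether an order-independent bound holds for symmetric systems with several inputs.

## Appendix

### A. Proof of Theorem 2

For $x,y\in(-1,1)$, let
$$s(x,y):=(k_x^{\mathsf T}k_y)^2=\frac{(1-x^2)(1-y^2)}{(1-xy)^2}=1-\varphi_x(y)^2 .$$
We use that $|\varphi_a(x)|$, and thus $s$, is unchanged when an automorphism of the disc is applied to both arguments.

Let $\mu$ be a positive measure on the poles. Since $1-\varphi_a(x)\overline{\varphi_a(y)}=(1-xy)k_a(x)\overline{k_a(y)}$, we have
$$\|N_\mu\|_F^2=\iint s\,d\mu\,d\mu,\qquad \|N_\mu k_a\|^2=\iint s\,\big(1-\operatorname{Re}\varphi_a(x)\overline{\varphi_a(y)}\big)\,d\mu\,d\mu. \tag{19}$$
The total mass of $\mu$ equals $\operatorname{trace}(N_\mu)$.

*Step 1: Eliminating $M$.* Choose $\theta=\varphi_{a_1}\cdots\varphi_{a_r}$ with $MT_\theta=0$, and put $a_{r+j}:=\bar a_j$. Define Hankel operators by
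$$E_1:=N-M,\qquad E_{j+1}:=E_jT_{\varphi_{a_j}}\quad(j\le 2r).$$
For real $x$ we have $\varphi_a(x)\varphi_{\bar a}(x)=|\varphi_a(x)|^2$. So (7) gives
$$X:=E_{2r+1}=N_{|\theta|^2\tau}.$$

The decomposition $H^2=\mathbb Ck_a\oplus\varphi_aH^2$ yields
$$\|E_j\|_F^2=\|E_jk_{a_j}\|^2+\|E_{j+1}\|_F^2.$$
By (2), $X=T_\psi^{\mathsf T}E_j$ for a Blaschke product $\psi$. Therefore
$$\|E_ju\|\ge\|Xu\|\qquad\text{for all }u\in H^2. \tag{20}$$
Summing over $j$ gives $\|N-M\|_F^2\ge\|X\|_F^2+\sum_{j=1}^{2r}\|Xk_{a_j}\|^2$. With $t_j:=|\varphi_{a_j}(x)\varphi_{a_j}(y)|$, it follows from (19) that
$$\|N-M\|_F^2\ge\iint s\,\Phi(t_1,\dots,t_r)\,d\tau\,d\tau,\qquad \Phi(t):=\Big(1+2\sum_{j=1}^r(1-t_j)\Big)\prod_{j=1}^rt_j^2. \tag{21}$$

*Step 2: Moving the poles into $[\alpha,\beta]$.* In each variable, $\Phi$ is a nonnegative multiple of $t^2(b+2-2t)$ with $b\ge1$. The derivative $2t(b+2-3t)$ is nonnegative on $[0,1]$. Hence $\Phi$ is nondecreasing in each variable.

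We claim that for every $|a|<1$ there is $c\in[\alpha,\beta]$ with $|\varphi_c|\le|\varphi_a|$ on $[\alpha,\beta]$. Since $\varphi_c(a)\to\mp1$ as $c\to\pm1$, some $c\in(-1,1)$ makes $\varphi_c(a)=i\omega$ purely imaginary. For real $x$ and $\xi:=\varphi_c(x)$, invariance gives
$$|\varphi_a(x)|^2=\frac{\xi^2+\omega^2}{1+\xi^2\omega^2}\ge\xi^2.$$
If $c\notin[\alpha,\beta]$, moving it to the nearest endpoint decreases $|\varphi_c|$ on $[\alpha,\beta]$. This proves the claim.

Replace each $a_j$ in (21) by such a point $c_j$. With $\vartheta:=\prod_j\varphi_{c_j}$ and $\nu:=\vartheta^2\tau$, we obtain
$$\|N-M\|_F^2\ge\|N_\nu\|_F^2+2\sum_{j=1}^rJ(c_j),\qquad J(c):=\iint s\,\big(1-|\varphi_c(x)\varphi_c(y)|\big)\,d\nu\,d\nu. \tag{22}$$

*Step 3: Estimating $J$.* Fix $c\in[\alpha,\beta]$, and let $d_+:=\varphi_c(\beta)$ and $d_-:=-\varphi_c(\alpha)$. By invariance,
$$1-\delta^2=s(-d_-,d_+)\le(1-d_+^2)(1-d_-^2).$$
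For $\xi,\eta\in[0,1)$, the inequality $1-\min\{\xi,\eta\}^2\ge1-\xi\eta$ gives
$$s(\xi,\eta)(1-\xi\eta)=\frac{(1-\xi^2)(1-\eta^2)}{1-\xi\eta}\ge1-\max\{\xi,\eta\}^2. \tag{23}$$
The integrand of $J(c)$ is now bounded below in three cases.

- If $x,y\ge c$, apply (23) to $\varphi_c(x)$ and $\varphi_c(y)$. The integrand is at least $1-d_+^2\ge(1-\delta^2)(1+d_-^2)$.
- If $x,y<c$, it is likewise at least $(1-\delta^2)(1+d_+^2)$.
- Otherwise, $s(x,y)\ge1-\delta^2$ shows that it is at least $(1-\delta^2)(1-d_+d_-)$.

With $\nu_+:=\nu([c,\beta])$ and $\nu_-:=\nu([\alpha,c))$, these bounds add up to
$$J(c)\ge(1-\delta^2)\big[(\nu_++\nu_-)^2+(d_-\nu_+-d_+\nu_-)^2\big]\ge(1-\delta^2)\big(\operatorname{trace}N_\nu\big)^2 .$$

*Step 4: Interlacing.* By (2) and (7), $N_\nu=T_\vartheta^{\mathsf T}NT_\vartheta$. Here $N\succeq0$, and $T_\vartheta$ is a real isometry whose range has codimension $r$. The min-max principle gives $\sigma_i(N_\nu)\ge\sigma_{i+r}(N)$ for all $i$. Hence $\|N_\nu\|_F^2\ge S_2$ and $\operatorname{trace}(N_\nu)\ge S_1$. Inserting these bounds and Step 3 into (22) proves (12). ∎

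### B. Proof of Theorem 3

Replacing $A$ by $-A$ conjugates $N$ and $\hat N$ by $\operatorname{diag}(1,-1,1,\dots)$ and preserves $\rho$ and $\delta$. So assume that $\beta=\rho$, and put $a:=\max\{\alpha,0\}$.

*Step 1: A frequency-dependent bound.* We show that
$$|g(z)-\hat g(z)|^2\le S_1^2(1+\beta)^2\,\frac{1-a}{1+a}\,|k_a(z)|^2,\qquad|z|=1. \tag{24}$$
As in the usual proof of Proposition 1, we remove one state at a time. Let $A_q,B_q,\Sigma_q$ be the leading blocks of order $q$ of a symmetric balanced realization, and let $g_q$ be the corresponding transfer function. The eigenvalues of $A_q$ lie in $[\alpha,\beta]$, and the Lyapunov equation implies
$$A_q\Sigma_qA_q+B_qB_q^{\mathsf T}\preceq\Sigma_q. \tag{25}$$

Fix $q>r$ and $|z|=1$. Since $I-zA_{q-1}$ is invertible, there are unique $v=(v',1)\in\mathbb C^q$ and $\zeta\in\mathbb C$ with $zA_qv=(v',\zeta)$. Block inversion gives
$$(I-zA_q)^{-1}=\begin{pmatrix}(I-zA_{q-1})^{-1}&0\\0&0\end{pmatrix}+\frac{vv^{\mathsf T}}{1-\zeta}.$$
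Testing (25) with $v$ yields $|B_q^{\mathsf T}v|^2\le\sigma_q(1-|\zeta|^2)$. Moreover, $\|A_qv\|\le\beta\|v\|$ yields $|\zeta|\le\beta$. Therefore
$$|g_q(z)-g_{q-1}(z)|=\frac{|B_q^{\mathsf T}v|^2}{|1-\zeta|}\le\sigma_q(1+\beta)\frac{1-|\zeta|}{|1-\zeta|}.$$

The last quotient is at most $(1-a)/|1-az|$. This is clear if $a=0$. If $a=\alpha>0$, note that $(1-\bar z\zeta)/(1-\zeta)$ is the last diagonal entry of the normal matrix $(I-A_q)(I-zA_q)^{-1}$. Hence
$$\frac{1-|\zeta|}{|1-\zeta|}\le\max_{x\in[\alpha,\beta]}\frac{1-x}{|1-xz|}=\frac{1-\alpha}{|1-\alpha z|}.$$
The equality holds because $|1-xz|^2=(1-x)^2+x|1-z|^2$ and $x/(1-x)^2$ is increasing. Summing over $q>r$ proves (24).

*Step 2: Eigenvectors.* Let $\mu$ be a positive measure on $[\alpha,\beta]$, and let $u$ be a real unit eigenvector of $N_\mu$ with eigenvalue $\lambda>0$. The function $\psi(z):=(1+az)/(1-az)$ has real part $|k_a|^2$ on the circle and is nondecreasing on $(-1,1)$. By (7),
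$$\int|k_a|^2|u|^2\,dm=u^{\mathsf T}T_\psi u=\lambda^{-1}u^{\mathsf T}N_\mu T_\psi u=\lambda^{-1}u^{\mathsf T}N_{\psi\mu}u\le\psi(\beta).$$
Together with (1) and (24), this gives
$$\|Eu\|^2\le S_1^2(1+\beta)\,\frac{(1+\beta)(1-a)}{1-a\beta}\,\frac{1+a\beta}{1+a}\le S_1^2(1+\rho)(1+\delta).$$
Here the first fraction equals $1+\varphi_a(\beta)\le1+\delta$, and the second is at most one.

Both $N$ and $\hat N$ have the form $N_\mu$. So the ranges of $P$ and $Q$ in Lemma 1 have orthonormal bases of at most $r$ such eigenvectors each. Since $\|QE\|_F=\|EQ\|_F$, inequality (10) gives (13). ∎

### C. Proof of Proposition 2

Let $\eta:=\sqrt\varepsilon$. A symmetric realization of (15) is given by $A=\operatorname{diag}(D_0,D_1)$ and $B=(\mathbf 1,\eta d)$, where
$$D_0=\operatorname{diag}(p_i),\qquad D_1=\operatorname{diag}(x_j),\qquad d_j=\frac{\sqrt{1-x_j^2}}{\theta(x_j)}.$$
Put $F_0:=(I-zD_0)^{-1}\mathbf 1$ and $F_1:=(I-zD_1)^{-1}d$. The Gramian is the $H^2$ Gram matrix of the entries of $(F_0,\eta F_1)$. It has the form
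$$\begin{pmatrix}W_{00}&\eta W_{10}^{\mathsf T}\\ \eta W_{10}&\eta^2W_{11}\end{pmatrix},\qquad W_{00}\succ0 .$$

Let $K:=W_{10}W_{00}^{-1}$. The entries of $F_1-KF_0$ are the projections of the entries of $F_1$ onto $\{k_{p_1},\dots,k_{p_r}\}^\perp=\theta H^2$. This projection maps $k_x$ to $\theta(x)\theta k_x$. Therefore
$$(F_1-KF_0)_j=\theta k_{x_j}. \tag{26}$$

By first-order perturbation theory, the dominant eigenspace of the Gramian is spanned by the first $r$ columns of an orthogonal matrix
$$U=\begin{pmatrix}I&-\eta K^{\mathsf T}\\ \eta K&I\end{pmatrix}+O(\eta^2).$$
If $\ell=1$, evaluating the Gramian on the last column of $U$ and using (26) gives $\sigma_{r+1}=\eta^2+O(\eta^3)$.

Partition $A':=U^{\mathsf T}AU$ and $B':=U^{\mathsf T}B$ accordingly. Block inversion gives
$$g_\varepsilon-\hat g_\varepsilon=z\,R^{\mathsf T}\big[(I-zA')^{-1}\big]_{22}R,\qquad R:=B_2'+zA_{21}'(I-zA_{11}')^{-1}B_1'.$$
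Here $A'_{21}=\eta(D_1K-KD_0)+O(\eta^2)$ and $B'_2=\eta(d-K\mathbf 1)+O(\eta^2)$. Since $\mathbf 1+zD_0F_0=F_0$, it follows that
$$R/\eta\to(I-zD_1)(F_1-KF_0).$$
By (26), the $j$th entry of the limit is $\sqrt{1-x_j^2}\,\theta$. Also, $[(I-zA')^{-1}]_{22}\to(I-zD_1)^{-1}$. Hence
$$(g_\varepsilon-\hat g_\varepsilon)/\varepsilon\to\theta^2f$$
locally uniformly in $|z|<1/\beta$. This implies convergence of the Hankel operators in the Frobenius norm and proves the first part of (16).

For the second part, write (15) as $g_\varepsilon=g_0+\varepsilon\dot g$. Since $\theta(1/x)=1/\theta(x)$, the singularities at $z=1/x_j$ cancel in $\dot g-\theta^2(f-c)$. This includes $z=\infty$ if $x_1=0$. Only singularities of order at most two at the points $1/p_i$ remain. So the difference is a constant plus a real linear combination of
$$\frac{z}{1-p_iz},\qquad\frac{z^2}{(1-p_iz)^2},\qquad i=1,\dots,r. \tag{27}$$
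These are the derivatives of $g_0$ with respect to its residues and poles. Moving those parameters by $O(\varepsilon)$ therefore produces a stable system $\tilde g_\varepsilon$ of order $r$ with
$$H_{g_\varepsilon}-H_{\tilde g_\varepsilon}=\varepsilon H_{\theta^2(f-c)}+O(\varepsilon^2)$$
in the Frobenius norm. ∎

### D. Proof of Proposition 3

Let $M^\star$ solve (5). Then $\|N-M^\star\|_F=O(\varepsilon)$, so $M^\star\to H_{g_0}$. The leading $r\times r$ block of $H_{g_0}$ is invertible. For small $\varepsilon$, it follows that $M^\star$ has rank $r$ and that its recurrence polynomial is close to that of $H_{g_0}$. Its poles are therefore real, simple and close to the $p_i$. Let $\vartheta$ be their Blaschke product, and let $\Pi:=T_\vartheta T_\vartheta^{\mathsf T}$ be the projection onto $\ker M^\star$.

Given $H\in\mathcal H$, write $HT_{\vartheta^2}=T_\vartheta^{\mathsf T}HT_\vartheta=H_w$ with $w(0)=0$. By (1), also $H_{\vartheta^2w}T_{\vartheta^2}=H_w$. Hence $H-H_{\vartheta^2w}$ vanishes on $\vartheta^2H^2$. Up to a constant, its symbol is then a combination of the functions (27), formed with the poles of $M^\star$. By first-order optimality, $H-H_{\vartheta^2w}$ is orthogonal to $N-M^\star$.

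Using (3) and $\|w\|_{H^2}\le\|H_w\|_F=\|\Pi H\Pi\|_F$, we get
$$|\langle N-M^\star,H\rangle|=|\langle N-M^\star,H_{\vartheta^2w}\rangle|\le O(\varepsilon)\,\|\Pi H\Pi\|_F,$$
uniformly in $H$. By the Riesz representation theorem, there is $Z=\Pi Z\Pi$ with $\|Z\|_F=O(\varepsilon)$ such that $Y:=M^\star+Z$ satisfies $\langle Y,H\rangle=\langle N,H\rangle$ on $\mathcal H$.

For small $\varepsilon$ we have $\|Z\|<\sigma_r(M^\star)$. Then $\sigma_r(Y)>\sigma_{r+1}(Y)$, and $M^\star$ is the rank-$r$ truncated SVD of $Y$. So $\frac12\|\cdot\|_r^2$ is differentiable at $Y$ with gradient $M^\star$. By conjugacy, $M^\star$ is the unique minimizer of $\frac12\|M\|_{r\ast}^2-\langle Y,M\rangle$. On $\mathcal H$, this function is the objective of (9). ∎

### E. Proof of Corollary 2

Use the notation of Appendix A with $M=H_{\tilde g}$. The vector $(N-M)k_0$ is the impulse response of the error, without any feedthrough term. By (20), (19) and (23),
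$$\|g-\tilde g\|_{H_2}^2\ge\|Xk_0\|^2\ge(1-\beta^2)(\operatorname{trace}X)^2 .$$
Steps 2 and 4 of Appendix A give $\operatorname{trace}X\ge\operatorname{trace}N_\nu\ge S_1$, which proves the first claim. Integrating (24) yields
$$\|g-\hat g\|_{H_2}^2\le(1+\beta)^2\,\frac{1-\alpha}{1+\alpha}\,S_1^2=\kappa(1-\beta^2)S_1^2,$$
and the second claim follows. ∎
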